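# Lower Bounds for the Rank and the Kernel Degree of a Real or Complex Polynomial Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\mathbf F$ be a matrix of univariate polynomials of degree at most $d\ge1$ over $\mathbb R$ or $\mathbb C$. We ask whether its rank, or the degree of its minimal kernel bases, can be found faster than a kernel basis itself. We prove two lower bounds for algebraic computation trees on $n\times n$ inputs, in terms of the exponent $\omega$ of matrix multiplication. First, proving that $\mathbf F$ is singular takes $\Omega(n^\omega d)$ operations for every method that never errs, even one that is given a certificate. This bound extends to $m\times n$ matrices of any rank $1\le r<\min(m,n)$. Second, estimating the kernel degree within any fixed factor takes $\Omega(n^\omega d)$ operations even for Monte Carlo algorithms. For square matrices, known algorithms match both bounds up to $n^{o(1)}$ and logarithmic factors.

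## 1 Introduction

Let $\mathbf F\in\mathbb K[x]^{m\times n}$ have rank $r$ and degree at most $d\ge 1$. Labahn, Neiger, Vu and Zhou [12] compute the rank profile of $\mathbf F$ deterministically in $\tilde O(r^{\omega-2}n(m+D))$ field operations, where $D\le md$ is the sum of the row degrees. Their algorithm rests on the kernel basis algorithm of [17]. An earlier Las Vegas algorithm of Storjohann and Villard [16] also obtains the rank through kernel vectors. For square matrices, all these methods cost $\tilde O(n^\omega d)$. Throughout, $\omega$ is the infimum of the feasible exponents of matrix multiplication, so upper bounds are to be read with any exponent larger than $\omega$.

A kernel basis is a large object, whereas the rank is one integer. If errors are tolerated, evaluation at a random point gives the rank profile in $O(n^2d+n^\omega)$ operations. Random evaluation is also central to the verification protocols of [14]. This suggests a first question. *Is there a cheaper way to be certain of the rank, perhaps with the help of a certificate?*

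The kernel bases in [12] reveal a second integer, the sum $\kappa(\mathbf F)$ of their pivot degrees for the uniform shift. We call it the *kernel degree*. It satisfies $\kappa(\mathbf F)\le rd$ by [12, Thm. 3.3]. *Does randomization give a shortcut to this integer, as it does for the rank?*

Several related lower bounds are known. For constant matrices, the determinant [3] and kernel bases [7] are as hard to compute as a matrix product. Giorgi, Jeannerod and Villard [11] reduce polynomial matrix multiplication to computing a coefficient of the determinant. For decision problems, Lickteig [13] and Bürgisser [6] use a perturbation argument to turn a test for the graph of a polynomial into an approximate computation of it. Chen [9] recently proved that deterministic verification of a real $n\times n$ matrix product takes $\Omega(n^\omega)$ steps. Andrews [1], building on Andrews and Forbes [2], shows that a nonzero polynomial which vanishes on all constant matrices of rank less than $k$ needs $\Omega(k^\omega)$ multiplications.

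For our two questions, the results on constant matrices give bounds of order $n^\omega$. The issue is whether $n^\omega$ and $d$ must multiply, and the Monte Carlo rank algorithm shows that this is not automatic.

We answer both questions negatively for algebraic computation trees over $\mathbb R$ or $\mathbb C$.

* Proving that an $n\times n$ matrix is singular costs $\Omega(n^\omega d)$ for deterministic algorithms, for Las Vegas algorithms, and for error-free verifiers of arbitrary certificates (Theorem 4.1). The assumption $d\ge1$ matters, since a kernel vector certifies a singular constant matrix with $n^2$ multiplications.
* For all $1\le r<\min(m,n)$, proving that the rank is at most $r$ costs at least a constant times the border rank of $d$ independent $m\times r$ by $r\times n$ products (Theorem 4.2).
* A Monte Carlo algorithm needs $\Omega(r^\omega d)$ operations to distinguish $\kappa(\mathbf F)=rd$ from $\kappa(\mathbf F)<\varepsilon rd$, for any fixed $0<\varepsilon\le1$. This holds already for $(r+1)\times r$ matrices known to have rank $r$ (Theorem 5.1).

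Together with [12], this gives the following operation counts for $n\times n$ matrices, up to $n^{o(1)}$ and logarithmic factors.

| | never wrong | Monte Carlo |
|---|---|---|
| singularity, rank, rank profile | $n^\omega d$ | at most $n^2d+n^\omega$ |
| kernel degree, exactly or within a fixed factor | $n^\omega d$ | $n^\omega d$ |

The lower bounds are unconditional, but the two columns differ only if $\omega>2$. The bounds apply to any algebraic algorithm that is valid over all fields, with $\omega$ taken over $\mathbb C$. They say nothing about bit complexity or about a fixed finite field.

Singularity is defined by only $nd+1$ equations, which is too few to encode a matrix identity $\mathbf C=\mathbf{AB}$ directly. We use a singularity test instead to verify one entry of the inverse of a matrix. The denominator of that entry is the determinant, which contains about $d/2$ independent matrix products. A perturbation argument in the tradition of [6, 13] then applies. We prove it in the form needed here, which allows guessed values.

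For the kernel degree, we show that the matrices of a given kernel degree lie in a single irreducible family. Its closure contains every way of distributing a prescribed rank defect among $d+1$ evaluation points. We then apply the degeneration of [1, 2] at all these points simultaneously, and this produces the factor $d$.

*Outline.* Section 2 fixes the model and recalls the facts we use. Section 3 relates verification to border rank. Section 4 treats singularity and rank, and Section 5 treats the kernel degree. Section 6 lists open questions.

## 2 Preliminaries

### 2.1 Notation and kernel degree

Ranks of polynomial matrices are taken over the field of rational functions. The kernel degree $\kappa(\mathbf F)$ is the sum of the row degrees of a reduced basis of the left kernel of $\mathbf F$. Appending zero rows or columns does not change it.

We use three facts from [10]. Reduced bases have the predictable degree property. Their sorted degrees are minimal among those of all maximal independent families in the module. If a row $\mathbf v$ has coprime entries, then the column degrees of a reduced basis of its right kernel sum to $\deg\mathbf v$.

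### 2.2 Model of computation

Fix $m,n,d$. An *algorithm* is a tree with countably many nodes, whose inputs are the real coefficients of $\mathbf F$. A node may form an affine combination of earlier values with arbitrary real constants. It may also multiply or divide two earlier values, or branch on whether a value is negative, zero or positive. Leaves carry the answers, and a run that divides by zero gives no answer. The *cost* of a run is its number of products and quotients. All other steps are free.

A *verifier* may in addition guess real numbers and choose among countably many branches. It verifies a property if the inputs having an accepting run are exactly those with the property. A deterministic algorithm for the rank gives a verifier for "$\operatorname{rank}\mathbf F\le r$". So does a Las Vegas algorithm, meaning one that never returns a wrong answer.

A *Monte Carlo algorithm* is a random algorithm without guesses which, on each admissible input, answers correctly with probability at least $2/3$. Its constants may be random. We assume that the run depends measurably on the input and the random choices.

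We work over $\mathbb R$ from now on. A complex product or quotient takes at most 7 real ones. Hence all our bounds hold over $\mathbb C$, with equality tests, after division by 7.

### 2.3 Border rank

The border rank $\underline R(\phi)$ of a bilinear map or trilinear form $\phi$ is the least $\rho$ such that $\phi$ is a limit of complex tensors of rank at most $\rho$. We write $\langle a,b,c\rangle$ for the $a\times b$ by $b\times c$ matrix product, whose trilinear form is $\operatorname{tr}(\mathbf{CAB})$. Schönhage's asymptotic sum inequality [15], [8, Ch. 15] states that
$$\underline R\Big(\bigoplus_i\langle a_i,b_i,c_i\rangle\Big)\ \ge\ \sum_i(a_ib_ic_i)^{\omega/3}.\tag{1}$$

Let $\mathsf B(a,b,c;d)$ be the border rank of the direct sum of $d$ copies of $\langle a,b,c\rangle$. It is nondecreasing in each argument. By block decomposition, multiplying one argument by a positive integer $\lambda$ multiplies $\mathsf B$ by at most $\lambda$.

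### 2.4 Semialgebraic sets and systems

We use the following standard facts [4].

* Sets defined by first-order formulas over $\mathbb R$ are semialgebraic. So is the set of parameters at which a semialgebraic family has a finite fiber.
* A semialgebraic set either contains an open ball or lies in the zero set of a nonzero polynomial.
* A semialgebraic function on an open set is analytic outside the zero set of a nonzero polynomial. In one variable it has one-sided limits in $[-\infty,\infty]$.

A *system of cost $L$* is a set
$$\Sigma=\{\xi\in U\mid f_1(\xi)=\dots=f_s(\xi)=0\},\qquad f_i=\gamma_i+\sum_{j=1}^Lc_{ij}\,\alpha_j\beta_j .$$
Here $U$ is open and semialgebraic, the $\alpha_j,\beta_j,\gamma_i$ are affine functions, and the $c_{ij}$ are constants. Affine substitutions and additional affine equations do not increase the cost.

The inputs that can follow a given path of cost $L$ in a verifier form the projection of a system of cost $L$. To see this, introduce a variable for each guess, product and quotient, so that all values become affine functions. A product gives an equation $u=\alpha\beta$. A quotient gives $u\beta=\alpha$ and $\beta\neq0$. Each test gives an affine equation or an open condition.

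### 2.5 Example

**Example 2.1.** For $r=d=2$, let
$$\mathbf F=\begin{bmatrix}x^2&0\\-x&x^2-x\\0&1-x\end{bmatrix}.$$
Its left kernel has basis $[\,1\ \ x\ \ x^2\,]$, so $\kappa(\mathbf F)=2$, while $rd=4$. The matrices $\mathbf F(0),\mathbf F(1),\mathbf F(2)$ have ranks $1,1,2$. The single value $\mathbf F(2)$ reveals the rank. The gap $rd-\kappa(\mathbf F)$ comes from the rank defects at the two special points $0$ and $1$.

## 3 Border rank properties related to verification

This section shows that a system which determines the value of a bilinear map or trilinear form yields an approximate decomposition of it.

For a power series $H\in\mathbb R[[z]]$ in several variables, let $H^{[1]}$ be its linear term and $\overline H$ its truncation to degree at most 1. Call a tuple of series *$\Lambda$-simple* if there is an ideal $\mathfrak a$, generated by $\Lambda$ products of two linear forms, such that $H\equiv\overline H\bmod\mathfrak a$ for every member $H$.

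The quadratic terms of such a tuple are linear combinations of the $\Lambda$ generators. Each cubic term is a sum of $\Lambda$ products of three linear forms. Expanding these products gives two consequences.

* If the variables are split into two groups, the bilinear part of the tuple has rank at most $2\Lambda$.
* If they are split into three groups, the trilinear part of each member has rank at most $6\Lambda$.

**Lemma 3.1.** *Suppose a tuple of series is obtained from the variables by affine combinations and $\Lambda$ further steps. Suppose each step is a product, a quotient by a unit, or a positive integer power. Then the tuple is $\Lambda$-simple.*

*Proof.* Affine combinations preserve the congruence $H\equiv\overline H$. For each further step we add one generator to $\mathfrak a$. For a product $PQ$ we add $P^{[1]}Q^{[1]}$, and for a power $Q^a$ we add $(Q^{[1]})^2$. For $H=P/Q$ we add $H^{[1]}Q^{[1]}$. Then $\overline HQ\equiv\overline H\,\overline Q\equiv\overline P\equiv HQ$, and we cancel the unit $Q$. ∎

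The next lemma is a standard fact of semialgebraic geometry.

**Lemma 3.2.** *Let $Z$ be an open ball and let $h$ be a semialgebraic map on $Z\times(0,t_0)$. Suppose $h(z,t)\to0$ as $t\to0$, for each $z\in Z$. After shrinking $Z$ and $t_0$, the map $h$ is analytic, and its derivatives in $z$ of order at most 3 tend to $0$ at each point of $Z$.*

*Proof.* We can avoid the zeros of any nonzero polynomial in $(z,t)$ by shrinking. Indeed, divide it by the largest possible power of $t$, and center the new ball at a point $z$ where the quotient is nonzero at $(z,0)$. So we may assume that $h$ is analytic. It then suffices to treat one coordinate of $h$ and one derivative $\partial=\partial/\partial z_i$, and to iterate.

For an integer $j>1/t_0$, let
$$Z_j=\{z\in Z\mid |\partial h(z,t)|\ge1/j\text{ for all }0<t<1/j\}.$$
Suppose $Z_j$ contains a segment of length $\eta>0$ in direction $i$. By the mean value theorem, the values of $h(\cdot,t)$ at its endpoints differ by at least $\eta/j$ for all small $t$. This contradicts the hypothesis. Hence the semialgebraic set $Z_j$ has measure zero.

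Since $|\partial h(z,t)|$ has a limit as $t\to0$, the union of the $Z_j$ is the set where this limit is nonzero. This set is semialgebraic and has measure zero, so a smaller ball avoids it. ∎

**Proposition 3.3.** *Let $\phi$ be a real polynomial map, and let $\Sigma$ be a system of cost $L$ in variables $(z,y,u)$. Suppose that*
$$\{y\mid (z,y,u)\in\Sigma\text{ for some }u\}=\{\phi(z)\}\tag{2}$$
*for all $z$ in a set of positive measure.*

1. *If $\phi$ is a bilinear map, then $\underline R(\phi)\le6L$.*
2. *If $\phi$ is a trilinear form, then $\underline R(\phi)\le18L$.*

For deterministic trees, statements of this type are due to [6, 13] for a single polynomial and to [9] for the matrix product. The difficulty is that the equations of $\Sigma$ may be degenerate along its solutions.

*Proof.* Write $v=(y,u)$ and $\Sigma_z=\{v\mid(z,v)\in\Sigma\}$. Let $Z$ be the semialgebraic set on which (2) holds.

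**Isolating a solution.** Suppose $\Sigma_z$ is infinite for almost all $z\in Z$. For such $z$, the values of some coordinate $u_i$ on $\Sigma_z$ contain an interval, and hence a rational number $c$. There are countably many pairs $(i,c)$, so one pair works on a set of positive measure. Substituting $u_i=c$ preserves the hypothesis and removes a variable.

By induction, we may assume that $\Sigma_z$ is finite and nonempty for all $z$ in an open ball, which we rename $Z$. Let $v_0(z)$ be the lexicographically least point of $\Sigma_z$. Its $y$-part is $\phi(z)$. After shrinking $Z$, the map $v_0$ is analytic.

**Perturbing the equations.** Put $g=\frac12\sum_if_i^2$ and $\Gamma=\nabla_vg$. With $\sigma_j=\sum_ic_{ij}f_i$, we have
$$\Gamma=\sum_if_i\,\nabla_v\gamma_i+\sum_{j=1}^L\big(\sigma_j\beta_j\,\nabla_v\alpha_j+\sigma_j\alpha_j\,\nabla_v\beta_j\big).$$
The gradients on the right are constant vectors, so $\Gamma$ is computed with $3L$ products.

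Consider the pairs $(z,\lambda)$ such that $\lambda$ is a critical value of $\Gamma(z,\cdot)$. They form a semialgebraic set, which has measure zero by the theorems of Sard and Fubini. It therefore lies in the zero set of a nonzero polynomial $\pi$. Fix $\lambda$ such that $\pi(\cdot,\lambda)\ne0$. Then $\pi(z,t\lambda)$ is a nonzero polynomial in $(z,t)$. After shrinking as in Lemma 3.2, the vector $t\lambda$ is a regular value of $\Gamma(z,\cdot)$ for all $(z,t)\in Z\times(0,t_0)$.

Let $v_t(z)$ be the solution of $\Gamma(z,v)=t\lambda$ closest to $v_0(z)$, with ties broken lexicographically. If there is no solution, put $v_t(z)=v_0(z)$. This is a semialgebraic function of $(z,t)$.

Fix $z\in Z$. Since $U$ is open and $\Sigma_z$ is finite, $v_0(z)$ is an isolated zero of $g(z,\cdot)$. Take any sufficiently small closed ball centered at $v_0(z)$. For small $t$, the function $g(z,v)-t\langle\lambda,v-v_0(z)\rangle$ is positive on its boundary and zero at its center. It thus has an interior minimum, where $\Gamma=t\lambda$. So a solution exists for all small $t$, and $v_t(z)\to v_0(z)$.

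Apply Lemma 3.2 to $v_t-v_0$. The function $\Gamma(z,v_t(z))-t\lambda$ is now analytic on $Z\times(0,t_0)$. It vanishes on a set of positive measure, hence identically.

**Reading off the tensor.** Fix $z_0\in Z$ and $t\in(0,t_0)$. Let $\psi$ be the Taylor series of $v_t$ in $z-z_0$. By Lemma 3.1, the tuple $\Gamma(z,\overline\psi)$ is $3L$-simple, for some ideal $\mathfrak a$. Its truncation to degree 1 equals that of $\Gamma(z,\psi)=t\lambda$. Therefore
$$\Gamma(z,\overline\psi)-\Gamma(z,\psi)\equiv0\bmod\mathfrak a .$$
The left side equals $\mathbf J\cdot(\overline\psi-\psi)$, where $\mathbf J$ is a matrix of power series with constant term $\partial_v\Gamma(z_0,v_t(z_0))$. This constant term is invertible because $t\lambda$ is a regular value. Hence $\psi\equiv\overline\psi$, and $\psi$ is $3L$-simple.

As $t\to0$, the terms of degree at most 3 in the $y$-part of $\psi$ converge to those of $\phi$ at $z_0$. Since $\phi$ is homogeneous, its Taylor term of top degree is $\phi$ itself. Thus $\phi$ is a limit of tensors of rank at most $2\cdot3L$ in the bilinear case, and at most $6\cdot3L$ in the trilinear case. ∎

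## 4 Certifying singularity and rank

### 4.1 Statements and reduction

Throughout this section, $d\ge1$ and $\ell=\lceil d/2\rceil$, so that $2\ell-1\le d\le2\ell$.

**Theorem 4.1.** *Let $n\ge5$ and $k=\lfloor n/5\rfloor$. Consider any verifier for the singularity of matrices in $\mathbb R[x]^{n\times n}$ of degree at most $d$. There is an input of rank $n-1$ on which every accepting run costs at least*
$$\frac1{18}\,\mathsf B(k,k,k;\ell)\ \ge\ \frac d{36}\,\lfloor n/5\rfloor^\omega .$$

**Theorem 4.2.** *There is an absolute constant $c>0$ with the following property. Let $1\le r<\min(m,n)$, and consider any verifier for "$\operatorname{rank}\mathbf F\le r$" on matrices in $\mathbb R[x]^{m\times n}$ of degree at most $d$. There is an input of rank exactly $r$ on which every accepting run costs at least*
$$c\,\mathsf B(m,r,n;d)\ \ge\ c\,d\,(mrn)^{\omega/3}.$$

Both bounds apply to deterministic and Las Vegas algorithms for the rank profile, since it determines the rank.

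We now describe the matrix used for Theorem 4.1. For $b\ge1$, let $\mathbf E_b$ be the $(b-1)\times b$ matrix with $x^d$ on its diagonal, $-1$ on its superdiagonal and zeros elsewhere. It has full row rank, and its right kernel is spanned by
$$\mathbf w_b=[\,1\ \ x^d\ \cdots\ x^{(b-1)d}\,]^{\mathsf T}.$$
The map $\mathbf p\mapsto\mathbf p\mathbf w_b$ is a linear bijection from rows of length $b$ and degree less than $d$ to polynomials of degree less than $bd$.

Let $P=(x-1)\cdots(x-\ell)$. For $k\times k$ matrices $\mathbf A,\mathbf B,\mathbf C$ of degree less than $\ell$, put
$$\mathbf G=\begin{bmatrix}\mathbf I&\mathbf A&\mathbf 0\\\mathbf 0&\mathbf I&\mathbf B\\P\mathbf C&\mathbf 0&\mathbf I\end{bmatrix}.$$
This block pattern is the usual way to place a matrix product inside a determinant; see [1, 3, 11].

Let $N=k(4\ell-3)$, and note that $N<2kd$. Given polynomials $p,q$ of degree at most $N$, write $p=\mathbf p\mathbf w_{2k}$ and $q=\mathbf q\mathbf w_{2k}$ with $\mathbf p,\mathbf q$ of degree less than $d$. With $\mathbf e$ the last unit column of length $3k$, define
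$$\mathbf H=\begin{bmatrix}\mathbf G&-\mathbf e\mathbf q\\\mathbf 0&\mathbf E_{2k}\\\mathbf e^{\mathsf T}&-\mathbf p\end{bmatrix}\in\mathbb R[x]^{5k\times5k}.$$
This matrix has degree at most $d$. Its coefficients are affine functions of those of $\mathbf A,\mathbf B,\mathbf C,p,q$.

### 4.2 Proof for singularity

**Lemma 4.3.** *The matrices above have the following properties.*

1. *The polynomial $\Delta=\det\mathbf G$ has degree at most $N$, satisfies $\Delta(1)=1$, and*
$$\sum_{i=1}^\ell\frac{\Delta'(i)}{P'(i)}=\sum_{i=1}^\ell\operatorname{tr}\big(\mathbf C(i)\mathbf A(i)\mathbf B(i)\big).\tag{3}$$
2. *The rank of $\mathbf H$ is at least $5k-1$.*
3. *For almost all $(\mathbf A,\mathbf B,\mathbf C)$, exactly one pair $(p,q)$ with $q(1)=1$ makes $\mathbf H$ singular, and this pair has $q=\Delta$.*

*Proof.* The leading $2k\times2k$ block of $\mathbf G$ has determinant 1. Its Schur complement is $\mathbf I+P\mathbf{CAB}$, which has degree at most $4\ell-3$. Hence $\deg\Delta\le N$ and
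$$\Delta=\det(\mathbf I+P\mathbf{CAB})\equiv1+P\operatorname{tr}(\mathbf{CAB})\bmod P^2 .$$
Evaluating $\Delta$ and $\Delta'$ at the roots of $P$ gives Item 1.

In particular $\mathbf G$ is nonsingular. So the first $5k-1$ rows of $\mathbf H$ are independent, which is Item 2.

Over $\mathbb R(x)$, the right kernel of these rows is spanned by the column with blocks $q\mathbf G^{-1}\mathbf e$ and $\mathbf w_{2k}$. Multiplying this column by the last row shows that $\mathbf H$ is singular exactly when $q\,\mathbf e^{\mathsf T}\mathbf G^{-1}\mathbf e=p$. Equivalently,
$$q\,\Delta_1=p\,\Delta,\tag{4}$$
where $\Delta_1$ is the leading principal minor of order $k-1$ of $\mathbf I+P\mathbf{CAB}$.

Now take $\mathbf A=\mathbf B=x^{\ell-1}\mathbf I$, and let $\mathbf C$ be $-x^{\ell-1}$ times the permutation matrix of a $k$-cycle. Then $\Delta=1-(x^{3\ell-3}P)^k$ has degree $N$, and $\Delta_1=1$. Hence the coefficient of $x^N$ in $\Delta$ is a nonzero polynomial in $(\mathbf A,\mathbf B,\mathbf C)$. So is the resultant of $\Delta$ and $\Delta_1$, both taken with formal degree $N$.

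Wherever these two polynomials are nonzero, (4) forces $\Delta$ to divide $q$. As $\deg q\le N=\deg\Delta$ and $q(1)=\Delta(1)=1$, the only solution is $(p,q)=(\Delta_1,\Delta)$. ∎

*Proof of Theorem 4.1.* Let $z=(\mathbf A,\mathbf B,\mathbf C)$, and let $\phi(z)$ be the right side of (3). Evaluation at $1,\dots,\ell$ is a bijection on polynomials of degree less than $\ell$. So $\phi$ is isomorphic to the direct sum of $\ell$ copies of $\langle k,k,k\rangle$.

Run the verifier on $\operatorname{diag}(\mathbf H,\mathbf I_{n-5k})$. For almost all $z$, the pair $(p,q)$ from Lemma 4.3 gives an input of rank $n-1$. Suppose each such input has an accepting run of cost less than $\underline R(\phi)/18$. There are countably many paths. Hence one accepting path, of cost $L<\underline R(\phi)/18$, serves a set of $z$ of positive measure.

Substitute $\operatorname{diag}(\mathbf H,\mathbf I_{n-5k})$ into the system of this path, and regard the coefficients of $p$ and $q$ as auxiliary variables. Add a variable $y$ and the affine equations
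$$q(1)=1,\qquad y=\sum_{i=1}^\ell q'(i)/P'(i).$$
The path accepts only singular matrices. By Lemma 4.3, the resulting system satisfies (2) on a set of positive measure. Proposition 3.3 gives $\underline R(\phi)\le18L$, a contradiction. The second inequality of the theorem follows from (1). ∎

### 4.3 Proof for arbitrary dimensions and rank

We now prove Theorem 4.2. By transposition we may assume $n\le m$.

Two of the three cases use the following observation. Let $\mathbf A$ and $\mathbf B$ have sizes $s\times a$ and $a\times b$ and degree less than $\ell$. Let $\mathbf C$ have size $s\times b$ and degree less than $d$. Suppose an input $\mathbf F$ depends affinely on $(\mathbf A,\mathbf B,\mathbf C)$, has rank $r$ when $\mathbf C=\mathbf{AB}$, and has larger rank otherwise. Then on some such input of rank $r$, every accepting run costs at least
$$\tfrac16\,\mathsf B(s,a,b;\ell).\tag{5}$$
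To prove this, select a path as in Section 4.2 and apply Proposition 3.3 with $z=(\mathbf A,\mathbf B)$, $y=\mathbf C$ and $\phi(z)=\mathbf{AB}$. Evaluation at $\ell$ points shows that $\underline R(\phi)\ge\mathsf B(s,a,b;\ell)$.

**Case $r\le4n/5$.** The matrix
$$\begin{bmatrix}\mathbf I_r&\mathbf B\\\mathbf A&\mathbf C\end{bmatrix}$$
has rank $r+\operatorname{rank}(\mathbf C-\mathbf{AB})$. So (5) applies with $(s,a,b)=(m-r,r,n-r)$. Here $m\le5s$ and $n\le5b$.

**Case $r>4n/5$ and $m>4r$.** Let $s=m-r$, $a=\lceil r/2\rceil$ and $b=r+1-a$. Append zero columns to the $m\times(r+1)$ matrix
$$\begin{bmatrix}\mathbf I_a&\mathbf B\\\mathbf 0&\mathbf E_b\\\mathbf A&\mathbf C\end{bmatrix}.$$
Its first $r$ rows are independent, and its rank is $r$ exactly when $(\mathbf C-\mathbf{AB})\mathbf w_b=\mathbf 0$. Since $\mathbf C-\mathbf{AB}$ has degree less than $d$, this means $\mathbf C=\mathbf{AB}$. So (5) applies. Here $m\le2s$, $r\le2a$ and $n\le3b$.

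**Case $r>4n/5$ and $m\le4r$.** Since $n\ge r+1$, we have $r\ge5$. Pad $(r+1)\times(r+1)$ matrices with zeros and apply Theorem 4.1. This gives an input of rank $r$ and the bound $\mathsf B(k,k,k;\ell)/18$, with $k=\lfloor(r+1)/5\rfloor$. Here $m\le32k$, $r\le8k$ and $n\le10k$.

In each case, $m,r,n,d$ exceed the corresponding arguments of $\mathsf B$ by at most constant factors. The theorem follows from the block decomposition in Section 2.3 and from (1). ∎

*Remark.* For verifiers, Theorem 4.2 is sharp for all these shapes, up to a constant factor and the difference between tensor rank and border rank. A matrix of rank at most $r$ and degree at most $d$ factors as $\mathbf F=\mathbf{SR}$, with inner dimension $r$ and both factors of degree at most $d$. To see this, take for $\mathbf R$ a reduced row basis padded with zero rows. A verifier can guess the factors and check the identity at $2d+1$ points.

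## 5 Estimating the kernel degree

### 5.1 Statement and hard inputs

**Theorem 5.1.** *Let $d\ge1$, $0<\varepsilon\le1$ and $r\ge2/\varepsilon$. Consider the matrices $\mathbf F\in\mathbb R[x]^{(r+1)\times r}$ of rank $r$ and degree at most $d$ that satisfy either $\kappa(\mathbf F)=rd$ or $\kappa(\mathbf F)<\varepsilon rd$. For every Monte Carlo algorithm that distinguishes these two cases, there is such an input on which, with probability at least $1/3$, the cost is at least*
$$L_0=\frac{d+1}{18}\left(\frac{\varepsilon r-2}{3}\right)^{\omega}.$$

Padding with zeros extends the bound to $m\times n$ matrices of rank $r$, for all $m>r$ and $n\ge r$. An estimate of $\kappa$ within a factor $\gamma\ge1$ distinguishes the two cases for $\varepsilon=\gamma^{-2}$.

In the rest of this section, $\mathbf F$ has size $(r+1)\times r$ and degree at most $d$. The values $\mathbf M_i=\mathbf F(i)$, for $0\le i\le d$, are linear coordinates on the space of such matrices. For $0\le\delta\le rd$, let $\mathcal V_\delta$ be the set of real $\mathbf F$ with rank $r$ and $\kappa(\mathbf F)=\delta$.

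**Lemma 5.2.** *Each $\mathcal V_\delta$ is nonempty, and $\mathcal V_{rd}$ is dense. A polynomial that vanishes on $\mathcal V_\delta$ vanishes at every complex $\mathbf F$ such that*
$$\sum_{i=0}^d\operatorname{rank}\mathbf M_i\le r+\delta.\tag{6}$$

*Proof.* If $\mathbf F$ has rank $r$, its kernel is generated by the row of its signed maximal minors divided by their gcd. These minors have degree at most $rd$, and each is divisible by $(x-i)^{r-\operatorname{rank}\mathbf M_i}$. Therefore
$$\kappa(\mathbf F)\le\sum_{i=0}^d\operatorname{rank}\mathbf M_i-r.\tag{7}$$

Fix integers $0\le k_i\le r$ with $\sum_ik_i=r+\delta$. Let $X$ be the set of complex $\mathbf F$ with $\operatorname{rank}\mathbf M_i\le k_i$ for all $i$. Every matrix satisfying (6) lies in some such $X$.

We construct a point of $X\cap\mathcal V_\delta$, following the pattern of Example 2.1. List the factors $x-i$ in order, repeating each one $r-k_i$ times. Deal these $rd-\delta$ factors cyclically into $r$ products $p_1,\dots,p_r$. Then $\deg p_j\le d$, and exactly $r-k_i$ of the $p_j$ vanish at $i$.

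Put $e_j=d-\deg p_j$. Let column $j$ of $\mathbf F_0$ have $p_jx^{e_j}$ in row $j$, $-p_j$ in row $j+1$, and zeros elsewhere. Then $\mathbf F_0$ has rank $r$ and lies in $X$. Its kernel is generated by
$$[\,1\ \ x^{e_1}\ \ x^{e_1+e_2}\ \cdots\ x^{e_1+\dots+e_r}\,],$$
which has degree $\delta$.

Having rank $r$ and no nonzero kernel vector of degree less than $\delta$ is a Zariski open condition, and $\mathbf F_0$ satisfies it. For $\delta=rd$ this proves density.

In general, parametrize $X$ by writing $\mathbf M_i=\mathbf P_i\mathbf Q_i$ with inner dimension $k_i$. The open condition holds for one real choice of parameters, hence for almost all. By (7), these choices give points of $\mathcal V_\delta$. So a polynomial vanishing on $\mathcal V_\delta$ becomes the zero polynomial in the parameters, and it vanishes on all of $X$. ∎

The next lemma supplies the irreducibility that we need. It prevents an algorithm from using a different cheap test for each tuple $(k_0,\dots,k_d)$.

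**Lemma 5.3.** *There is a probability distribution $\mu$ on real matrices $\mathbf F$ with the following properties.*

1. *Almost surely, $\mathbf F$ has rank $r$ and $\kappa(\mathbf F)\le\delta$.*
2. *A polynomial that vanishes with positive probability vanishes on $\mathcal V_\delta$.*

*Proof.* Let $\mathbf v$ be a row of length $r+1$ and degree at most $\delta$. Let $T_{\mathbf v}$ be the real matrix of the map $\mathbf u\mapsto\mathbf{vu}$, from columns of degree at most $d$ to polynomials of degree at most $d+\delta$. When $T_{\mathbf v}$ is surjective, the orthogonal projection onto its kernel is
$$I-T_{\mathbf v}^{\mathsf T}\big(T_{\mathbf v}T_{\mathbf v}^{\mathsf T}\big)^{-1}T_{\mathbf v}.$$
For an $(r+1)\times r$ matrix $\mathbf W$ of degree at most $d$, let $\Phi(\mathbf v,\mathbf W)$ be the result of applying this projection to each column. The map $\Phi$ is rational, and $\mathbf v\,\Phi(\mathbf v,\mathbf W)=\mathbf 0$.

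We claim that the image of $\Phi$ contains $\mathcal V_\delta$. Let $\mathbf F\in\mathcal V_\delta$ have kernel basis $\mathbf v$. A reduced basis of the right kernel of $\mathbf v$ has column degrees $e_1,\dots,e_r$ with sum $\delta$. They are at most $d$, since the columns of $\mathbf F$ are $r$ independent vectors in that kernel. By the predictable degree property,
$$\dim\ker T_{\mathbf v}=\sum_j(d+1-e_j)=r(d+1)-\delta .$$
So $T_{\mathbf v}$ has rank $d+\delta+1$ and is surjective. Hence $\mathbf F=\Phi(\mathbf v,\mathbf F)$, which proves the claim.

Since $\mathcal V_\delta$ is nonempty, $\Phi$ is defined almost everywhere and its value has rank $r$ almost everywhere. Let $\mu$ be the image under $\Phi$ of a standard Gaussian distribution. Then Item 1 holds. If $f\circ\Phi$ vanishes on a set of positive measure, it is the zero rational function, which gives Item 2. ∎

### 5.2 Cost of a vanishing polynomial

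From now on, $\delta=\lceil\varepsilon rd\rceil-1$, so that $0\le\delta<\varepsilon rd$.

**Proposition 5.4.** *Let $f$ be a nonzero polynomial in the coefficients of $\mathbf F$ that vanishes on $\mathcal V_\delta$. Suppose $f$ is computed, as a real rational function, by affine combinations and $\Lambda$ products, quotients and positive integer powers. Then $\Lambda\ge3L_0$.*

The reduction to leading principal minors and the final substitution follow [2] and [1], which treat one constant matrix.

*Proof.* Let $\mathcal C$ be the closure of the set of complex cubic forms that are sums of $\Lambda$ products of three linear forms. This set is constructible, so its Euclidean and Zariski closures agree. By Lemma 3.1, the cubic Taylor term of $f$ lies in $\mathcal C$ at almost every real point. By Zariski density and Lemma 5.2, $f$ has two properties:

(a) its cubic Taylor term at every complex point lies in $\mathcal C$;

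(b) it vanishes at every complex point satisfying (6).

Let $\mathcal G$ be the group of substitutions $\mathbf M_i\mapsto\mathbf L_i\mathbf M_i\mathbf U_i$, for $0\le i\le d$. Here the $\mathbf L_i$ and $\mathbf U_i$ are invertible complex matrices, lower and upper triangular respectively. Properties (a) and (b) are preserved by $\mathcal G$, by scaling, and by limits among polynomials of degree at most $\deg f$.

Borel's theorem states that a connected solvable linear algebraic group acting on a nonempty complex projective variety has a fixed point [5, Thm. 10.4]. Apply it to the closure of the $\mathcal G$-orbit of the line through $f$. We obtain a nonzero polynomial $h$ which satisfies (a) and (b) and is an eigenvector of $\mathcal G$.

Write $\det_s$ for the leading principal minor of order $s$. By LU decomposition, the points where all $\det_s(\mathbf M_i)$ are nonzero form a single dense orbit. So $h$ has no zero there. These minors are irreducible, and the Nullstellensatz gives, up to a constant factor,
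$$h=\prod_{i=0}^d\prod_{s=1}^r{\det}_s(\mathbf M_i)^{a_{is}},\qquad a_{is}\in\mathbb Z_{\ge0}.$$

Let $k_i$ be the largest $s$ with $a_{is}>0$, or $0$ if there is none. Then $h$ is nonzero at the point with $\mathbf M_i=\operatorname{diag}(\mathbf I_{k_i},\mathbf 0)$ for all $i$. By (b),
$$\sum_{i=0}^dk_i\ \ge\ r+\delta+1\ \ge\ \varepsilon r(d+1).\tag{8}$$

Put $b_i=\lfloor k_i/3\rfloor$. Take $\mathbf M_i$ to be $\mathbf I_r$ with a zero row appended, and replace its leading $3b_i\times3b_i$ block by
$$\begin{bmatrix}\mathbf I&\mathbf A_i&\mathbf 0\\\mathbf 0&\mathbf I&\mathbf B_i\\\mathbf C_i&\mathbf 0&\mathbf I\end{bmatrix},$$
where $\mathbf A_i,\mathbf B_i,\mathbf C_i$ are $b_i\times b_i$ matrices of variables. For $s\le2b_i$ we have $\det_s(\mathbf M_i)=1$. For larger $s$, this minor equals the leading principal minor of order $\min(s-2b_i,b_i)$ of $\mathbf I+\mathbf C_i\mathbf A_i\mathbf B_i$. The cubic term of $h$ in these variables is therefore
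$$\sum_{i=0}^d\sum_{j=1}^{b_i}\Big(\sum_{s\ge2b_i+j}a_{is}\Big)(\mathbf C_i\mathbf A_i\mathbf B_i)_{jj}.$$

Each coefficient in parentheses is positive, because $k_i\ge3b_i$. After rescaling the rows of the $\mathbf C_i$, this form is $\bigoplus_i\langle b_i,b_i,b_i\rangle$. By (a), its border rank is at most $6\Lambda$. Now (1), convexity, the inequality $b_i\ge(k_i-2)/3$ and (8) give
$$6\Lambda\ \ge\ \sum_{i=0}^db_i^\omega\ \ge\ (d+1)\left(\frac{\varepsilon r-2}3\right)^\omega=18L_0 .\qquad∎$$

### 5.3 Proof of the Monte Carlo bound

Fix a deterministic tree, and a path of cost $L<L_0$ that some input follows. The values computed on this path are rational functions, defined at every input that follows it. Let $q_1,\dots,q_k$ be the successive divisors, so that $k\le L$.

We first clear denominators. We claim that there are nonzero polynomials $\pi_i$, each a monomial in $q_1,\dots,q_i$, such that every value computed before division $i+1$ is a polynomial divided by a power of $\pi_i$. Start with $\pi_0=1$. Given $\pi_i$, choose $a$ such that $q_{i+1}\pi_i^a$ is a polynomial, and put $\pi_{i+1}=q_{i+1}\pi_i^{a+1}$. Both $1/\pi_i$ and $1/q_{i+1}$ are then polynomials divided by $\pi_{i+1}$, which proves the claim.

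Let $f$ be a value tested on the path, and suppose it is not the zero function. By the claim, some product $\tilde f=fq_1^{a_1}\cdots q_k^{a_k}$ with $a_i\ge0$ is a nonzero polynomial. It is computed with at most $L+2k<3L_0$ products, quotients and powers. By Proposition 5.4, it does not vanish identically on $\mathcal V_\delta$. By Lemma 5.3, it is nonzero $\mu$-almost surely.

Thus, for $\mu$-almost every input following the path, each tested value is either the zero function or nonzero at that input. By continuity, all nearby inputs follow the same path. The tree has countably many paths, so $\mu$-almost every $\mathbf F$ has the following property.

(∗) *If the tree answers on $\mathbf F$ at cost less than $L_0$, then it gives the same answer on a neighborhood of $\mathbf F$.*

Now let the tree be random. By Fubini's theorem and Lemma 5.3, there is a matrix $\mathbf F$ of rank $r$, with $\kappa(\mathbf F)\le\delta<\varepsilon rd$, for which (∗) holds with probability 1. By Lemma 5.2, there is a sequence $\mathbf F_j\to\mathbf F$ in $\mathcal V_{rd}$.

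For each $j$, the tree is correct on both $\mathbf F$ and $\mathbf F_j$ with probability at least $1/3$. Hence, with probability at least $1/3$, this happens for infinitely many $j$. On that event the tree answers on $\mathbf F$, and its answer is not constant near $\mathbf F$. By (∗), its cost on $\mathbf F$ is then almost surely at least $L_0$. This proves Theorem 5.1. ∎

## 6 Topics for further research

Both proofs use characteristic zero. Section 3 relies on real analysis. In Section 5.2, the exponents $a_{is}$ could all be multiples of the characteristic, and the cubic term would then vanish. We do not know whether the bounds hold over an algebraically closed field of fixed positive characteristic.

Theorem 5.1 concerns the pivot degrees of a kernel basis. The pivot *indices*, which [12] uses to select independent rows, depend on comparing the degrees of minors. Their Monte Carlo complexity is not settled by our argument, and neither is that of $\deg\det\mathbf F$. For the latter there is a concrete obstacle. The determinant of the coefficient of $x^d$ is a cheap polynomial that vanishes whenever $\deg\det\mathbf F<nd$, so Proposition 5.4 has no direct analogue.

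Finally, our cost measure ignores additions. It therefore says nothing about which logarithmic factors in the known upper bounds are necessary.
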